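\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.25in]{geometry}

\title{A Short Proof of Adaptive Convex Optimization\\ from Noisy Gradient Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\bO}{\mathrm{O}}

\begin{document}
\maketitle

\begin{abstract}
Ramdas and Singh showed that randomized coordinate descent, given $T$ noisy gradient signs, minimizes a smooth $k$-uniformly convex function to expected error $\tO(T^{-k/(2k-2)})$ without knowing its convexity or smoothness parameters. Their proof passes through an adaptive active learner, which is built in turn from an optimal passive learner. We prove the theorem without either layer. On every run of a noisy bisection, the error is controlled by the sampling error at one endpoint of the final interval. The only statistical fact then needed is that an average of $m$ independent signs has variance at most $1/m$. Separately, we prove their theorem on adaptive threshold learning, for their own algorithm, in one paragraph.
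\end{abstract}

\section{Introduction}

Minimizing a convex function along a line and learning a threshold both amount to locating a change of sign from noisy answers. This link was first used to transfer lower bounds \cite{RR11,RS13}. Ramdas and Singh \cite{RS} used it to build algorithms. They gave a threshold learner that adapts to unknown noise parameters, and then used it as a line search to obtain their main result, that noisy gradient signs suffice for adaptive optimization in $d$ dimensions.

Most of their proof concerns adaptivity in one dimension. Following Juditsky and Nesterov \cite{JN14}, they locate a critical epoch by a case analysis on the unknown parameters, and treat the epochs before and after it in separate lemmas. This two-phase argument recurs in \cite{WS16,ALD21}. Other adaptive line searches are known. One keeps confidence bounds at three quartiles \cite{YCJ16,LCK18}. The simplest, and the closest to this paper, is bisection with repeated queries, a classical method (see \cite{KK07}) whose adaptivity was shown by Zhu, Chatterjee, Duchi and Lafferty \cite{ZCDL16}. For Gaussian gradient noise, they fix a confidence level, define a corresponding set on which the function is nearly flat, and show that the search ends near this set with high probability.

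Here we fix no critical epoch or flat set in advance. We let the search finish, find the one decision responsible for its error, and bound the error by the noise that actually occurred. Section 2 does this for bisection, and Section 3 for the threshold learner of \cite{RS}. Section 4 proves the main result, Theorem \ref{main}. \emph{Its complete proof consists of Sections 2 and 4.1.}

\subsection{Setup of Stochastic Convex Optimization}

Let $S\subset\R^d$ be compact and convex with diameter at most $R$, and let $\|\cdot\|$ be the Euclidean norm. The function $f$ is differentiable, with partial derivatives $g_1,\dots,g_d$ and $\|\nabla f\|\le L$ on $S$. It is $k$-uniformly convex (UC): for some $\lambda>0$ and $k\ge2$,
\[
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac\lambda2\|y-x\|^k\qquad(x,y\in S).
\]
The \emph{$j$-th chord} through $x$ is the set of points of $S$ that agree with $x$ outside coordinate $j$. Let $x^*$ minimize $f$ on $S$, let $x_j^*$ minimize $f$ on this chord, and write
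\[
\Delta(x)=f(x)-f(x^*),\qquad \Delta_j(x)=f(x)-f(x_j^*).
\]
The smoothness assumption of \cite{RS}, local $k$-strong smoothness (LkSS), is that for some $\Lambda\ge\lambda/2$,
\[
|g_j(x)|\le\Lambda\|x-x_j^*\|^{k-1}\qquad(x\in S,\ 1\le j\le d).
\]
In particular $g_j(x_j^*)=0$, as is assumed in \cite{RS}. Given this stationarity, a strongly convex function with $H$-Lipschitz gradient is LkSS with $k=2$ and $\Lambda=H$.

Throughout, $q=k/(k-1)\in(1,2]$, so the target rate is $T^{-q/2}$. We write $\log$ for $\log_2$. The notation $\tO$ hides powers of $\log T$ and $\log(1/\delta)$, and constants that depend on the problem parameters, including $d$.

\subsection{Stochastic Gradient-Sign Oracles}

A query $(x,j)$ returns a sign in $\{-1,+1\}$, drawn with fresh randomness. Its mean $b_j(x)$ satisfies, for an unknown $c>0$,
\begin{equation}\label{oracle}
b_j(x)\,\mathrm{sign}\big(g_j(x)\big)\ge c\,|g_j(x)|.
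\end{equation}
This is the lower half of the two-sided condition in \cite{RS}. Linear growth is needed only for small gradients, since a lower bound $\min\{c_1|g_j|,c_2\}$ implies \eqref{oracle} with $c=\min\{c_1,c_2/L\}$.

\subsection{Setup of Active Threshold Learning}

Here $S$ is an interval of length at most $R$. A query at $x$ returns the label $+1$ with probability $\eta(x)$, and $-1$ otherwise. We have $\eta<1/2$ to the left of an unknown threshold $t\in S$ and $\eta>1/2$ to its right. The excess risk of a guess $x$ is
\[
F(x)=\int_t^x(2\eta(u)-1)\,du\ \ge0.
\]
We use only the lower half of the Tsybakov noise condition (TNC) of \cite{CN08,RS}, namely that $|\eta(x)-\frac12|\ge\mu|x-t|^{k-1}$ whenever $|\eta(x)-\frac12|\le\epsilon_0$. With $\mu_0=\min\{\mu,\epsilon_0R^{1-k}\}$ in place of $\mu$, this bound holds on all of $S$. Integrating it gives, for $a=2\mu_0/k$,
\begin{equation}\label{growth}
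F(x)\ge a|x-t|^k\qquad(x\in S).
\end{equation}

\subsection{Summary of Contributions}

The algorithms and rates below are known. The contribution is their analysis.
\begin{itemize}
\item We bound the expected function error of a line search directly from a variance (Lemma \ref{line}). This replaces the reduction to the TNC, the passive learning bound, the adaptive learning theorem and its two lemmas in \cite{RS}. Compared with \cite{ZCDL16}, it needs no flat set, tail bound or union bound, and no passage from point error with high probability to function error in expectation.
\item We prove Theorem 1 of \cite{RS} for the original algorithm and any optimal passive subroutine. The case analysis on $\mu$, the induction that keeps $t$ in the search interval, and the burn-in period all disappear.
\end{itemize}
The coordinate descent recursion in Section 4.1 is that of \cite{RS}, in the tradition of \cite{N12,JNR12}. We prove it in full.

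\section{Preliminary Insights}

\subsection{Connections Between Errors and Gradients}

All the geometry we need is a standard {\L}ojasiewicz-type inequality, used once on $S$ and once on a chord. Versions of these estimates appear in \cite[Section 4.1]{RS}. Put $A=(2/\lambda)^{q-1}$ and $K=(2\Lambda/\lambda)^q\ge1$.

\begin{lemma}\label{geom}
For all $x\in S$ and all $j$,
\[
\Delta(x)\le A\|\nabla f(x)\|_q^q
\qquad\text{and}\qquad
\Delta_j(x)\le A|g_j(x)|^q\le K\Delta_j(x).
\]
In particular, $\Delta(x)\le K\sum_j\Delta_j(x)$.
\end{lemma}

\begin{proof}
UC and first-order optimality give $\Delta(x)\ge\frac\lambda2\|x-x^*\|^k$ and $\Delta_j(x)\ge\frac\lambda2\|x-x_j^*\|^k$. By convexity, H\"older's inequality and $\|\cdot\|_k\le\|\cdot\|$,
\[
\Delta(x)\le\|\nabla f(x)\|_q\,\|x-x^*\|\le\|\nabla f(x)\|_q\,\big(2\Delta(x)/\lambda\big)^{1/k}.
\]
This rearranges to the first inequality. The second is the first applied to $f$ on the chord. For the third, LkSS gives $|g_j(x)|^q\le\Lambda^q\|x-x_j^*\|^k\le(2\Lambda^q/\lambda)\Delta_j(x)$.
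\end{proof}

\subsection{The One-Dimensional Argument}

\emph{Bisection} starts from the $j$-th chord through $x$, ordered by coordinate $j$, and runs for $n$ rounds. Round $i$ queries the midpoint $z_i$ of the current interval $m$ times and computes the average answer $\bar s_i$. It keeps the left half if $\bar s_i\ge0$, and the right half otherwise. The output $\hat x$ is the midpoint of the final closed interval.

Near the minimizer the answers are almost fair coins, so some rounds may well keep the wrong half. We make no attempt to rule this out.

\begin{lemma}\label{line}
Bisection satisfies $\displaystyle \E\,\Delta_j(\hat x)\le LR\,2^{-n}+A\Big(\frac{n}{c^2m}\Big)^{q/2}$.
\end{lemma}

\begin{proof}
Let $\xi_i=\bar s_i-b_j(z_i)$. Given the earlier rounds, $\xi_i$ is a centered average of $m$ independent signs, so $\E\xi_i^2\le1/m$.

Let $z$ be the point of the final interval nearest to $x_j^*$. If $z=x_j^*$, then $\Delta_j(z)=0$. Otherwise $z$ is an endpoint $z_i$, created by a round that discarded the side of $z_i$ on which $x_j^*$ lies. In that round $\bar s_i\,g_j(z)\le0$, so \eqref{oracle} gives $c|g_j(z)|\le|\xi_i|$, and Lemma \ref{geom} gives $\Delta_j(z)\le A|\xi_i/c|^q$. Since $\|\hat x-z\|\le R2^{-n}$, on every run
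\[
\Delta_j(\hat x)\le LR\,2^{-n}+A\Big(c^{-2}\sum_{i=1}^n\xi_i^2\Big)^{q/2}.
\]
Take expectations and apply Jensen's inequality, using $q/2\le1$.
\end{proof}

\section{The 1-D Adaptive Active Threshold Learner}

We now treat the threshold learner of \cite{RS} in the same spirit. This section is independent of Section 2, and the proof of Theorem \ref{main} does not use it.

\subsection{The Passive Learning Subroutine}

The learner calls a black box $P$. Given a closed interval $B\subseteq S$ of length at most $2r$ and a budget of $N$ queries, $P$ returns a point $\hat x\in B$. As in \cite{RS}, we call $P$ \emph{optimal} if, with probability at least $1-\delta$,
\begin{equation}\label{passive}
F(\hat x)-\min_BF\le\frac{C_\delta\,r}{\sqrt N},\qquad\text{where } C_\delta=\bO\big(\sqrt{\log(2/\delta)}\big).
\end{equation}

For completeness, here is such a procedure. Cut $B=[u,u+Nh]$ into $N$ cells of length $h$, and query a uniform point in each. Let $W_i$ be the sum of the first $i$ labels, for $0\le i\le N$, and return the point $u+ih$ with the smallest $W_i$. Note that $h\,\E W_i=F(u+ih)-F(u)$. Hoeffding's maximal inequality \cite{H63}, for independent summands in $[-1,1]$, states that
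\[
\Pr\big(\max_{i\le N}|W_i-\E W_i|\ge w\big)\le2\exp(-w^2/(2N)).
\]
Outside this event, the output has risk within $2hw$ of the best grid point. As $F$ is $1$-Lipschitz, it is within $2hw+h$ of $\min_BF$. Taking $w=\sqrt{2N\ln(2/\delta)}$ and using $h\le2r/N$ gives \eqref{passive}.

\subsection{Analysis of the Adaptive Learner}

\begin{algorithm}[ht]
\caption{Adaptive Threshold Learner \cite{RS}}\label{learner}
\textbf{Input:} interval $S$, length bound $R$, budget $T$, number of epochs $E$\\
\textbf{Black box:} an optimal passive procedure $P$
\begin{algorithmic}[1]
\STATE Pick $x_0\in S$ and set $N=\lfloor T/E\rfloor$
\FOR{$e=1,\dots,E$}
\STATE $R_e\leftarrow2^{1-e}R$, \quad $B_e\leftarrow S\cap[x_{e-1}-R_e,\,x_{e-1}+R_e]$, \quad $x_e\leftarrow P(B_e,N)$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x_E$
\end{algorithm}

We allow any $E=\bO(\log T)$ with $2^{-E}=\tO(T^{-1/2})$. This covers the choice in \cite{RS}, and also $E=\lceil\frac12\log T\rceil$.

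The geometric sum below comes from \cite{JN14,RS}. What changes is the epoch at which it starts. The proof sketch in \cite{ALD21} describes the critical epoch as the one after which the optimum is lost. We take this random epoch as the definition, and then the loss of the optimum itself shows that the radius is small.

\begin{theorem}\label{threshold}
Suppose that the TNC, or just \eqref{growth}, holds with unknown parameters and $k\ge2$. With probability at least $1-\delta$, Algorithm \ref{learner} has excess risk $F(x_E)=\tO\big(T^{-\frac{k}{2k-2}}\big)$ after at most $T$ queries.
\end{theorem}

\begin{proof}
Let $\xi=\max_e\big(F(x_e)-\min_{B_e}F\big)/R_e$. Let $\tau$ be the last epoch with $t\in B_\tau$, which exists because $B_1=S$. Then $F(x_\tau)\le\xi R_\tau$. Each later epoch raises $F$ by at most $\xi R_e$, because $x_{e-1}\in B_e$. Hence $F(x_E)\le2\xi R_\tau$. If $\tau=E$, then $R_\tau/2=2^{-E}R$. Otherwise $t\notin B_{\tau+1}$, so $|x_\tau-t|>R_\tau/2$, and \eqref{growth} gives $a(R_\tau/2)^k\le\xi R_\tau$. Thus on every run
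\begin{equation}\label{pathwise}
F(x_E)\le4\xi\,\max\Big\{2^{-E}R,\ (2\xi/a)^{\frac1{k-1}}\Big\}.
\end{equation}
By \eqref{passive} and a union bound over the epochs, $\xi\le C_{\delta/E}/\sqrt N=\tO(T^{-1/2})$ with probability at least $1-\delta$. The right side of \eqref{pathwise} is then $\tO(T^{-1}+T^{-q/2})=\tO(T^{-q/2})$.
\end{proof}

The proof in \cite{RS} also assumes $k\ge2$. Inequality \eqref{pathwise} holds for every $k>1$, so the choice $E=\lceil\log T\rceil^2$ extends the rate to that whole range.

\section{Randomized Stochastic-Sign Coordinate Descent}

The optimization method of \cite{RS} repeatedly applies a black-box line search along a random coordinate. We use bisection as the black box, and show afterwards that their line search is covered too.

\subsection{Analysis of Algorithm \ref{descent}}

\begin{algorithm}[ht]
\caption{Randomized Stochastic-Sign Coordinate Descent \cite{RS}}\label{descent}
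\textbf{Input:} set $S$, budget $T$, stochastic sign oracle\\
\textbf{Black box:} a line search on chords of $S$
\begin{algorithmic}[1]
\STATE Pick $x_0\in S$ and set $n=\lceil\log T\rceil$, $E=dn^2$
\FOR{$e=1,\dots,E$}
\STATE Draw $j$ uniformly from $\{1,\dots,d\}$
\STATE Search the $j$-th chord through $x_{e-1}$ with at most $T/E$ queries, obtaining $x_e$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x_E$
\end{algorithm}

Suppose that the line search has expected error at most $\epsilon$ on every chord. Since $x_{e-1}$ and $x_e$ lie on the same $j$-th chord,
\[
\Delta(x_e)=\Delta(x_{e-1})-\Delta_j(x_{e-1})+\Delta_j(x_e).
\]
By Lemma \ref{geom}, the average of $\Delta_j(x_{e-1})$ over $j$ is at least $\Delta(x_{e-1})/(dK)$. Therefore $\E\Delta(x_e)\le(1-\frac1{dK})\,\E\Delta(x_{e-1})+\epsilon$. Iterating from $\Delta(x_0)\le LR$ gives
\begin{equation}\label{outer}
\E\Delta(x_E)\le LR\exp\Big(-\frac{E}{dK}\Big)+dK\epsilon.
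\end{equation}
Let $T$ be large enough that $T\ge dn^3$ and $n\ge K$. The exponential is then at most $\exp(-n)\le1/T$. Run bisection with $n$ rounds and $m=\lfloor T/(dn^3)\rfloor\ge T/(2dn^3)$ queries per round, and take $\epsilon$ from Lemma \ref{line}. The choices of $n$, $m$ and $E$ depend only on $T$ and $d$. We have proved the main theorem.

\begin{theorem}\label{main}
Let $f$ be UC and LkSS, and let the sign oracle satisfy \eqref{oracle}. Algorithm \ref{descent} with bisection makes at most $T$ queries and uses none of $k,\lambda,\Lambda,L,c$. For all large $T$ it achieves
\[
\E f(x_E)-f(x^*)\ \le\ dKA\Big(\frac{2d\lceil\log T\rceil^4}{c^2\,T}\Big)^{\frac{k}{2k-2}}+\frac{(1+dK)LR}{T}\ =\ \tO\Big(T^{-\frac{k}{2k-2}}\Big).
\]
In the strongly convex and strongly smooth case $k=2$, the error is $\tO(1/T)$.
\end{theorem}

This is Theorem 2 of \cite{RS}. The rate is called minimax optimal there on the basis of the lower bound in \cite{RS13}, a separate result that we do not use.

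\paragraph{Other line searches.}
On a chord, the oracle defines a threshold problem with $\eta=(1+b_j)/2$ and $t=x_j^*$. Integrating \eqref{oracle} gives $F\ge c\Delta_j$. So any active learner with expected excess risk $\tO(T^{-q/2})$ on the chords gives the same rate in \eqref{outer}. Algorithm \ref{learner} is such a learner. Indeed, $F\ge c\Delta_j$ implies \eqref{growth} with $a=c\lambda/2$, so Theorem \ref{threshold} applies with budget $\lfloor T/(dn^2)\rfloor$ and $\delta=1/T$. Its failure event adds at most $R/T$ to the expected excess risk.

\subsection{Gradient Sign-Preserving Computations}

If the noise never changes a sign, bisection with $m=1$ never loses $x_j^*$, so $\epsilon=LR2^{-n}$. Taking $n=\lfloor\sqrt{T/d}\rfloor$ and $E=dn$ in \eqref{outer} gives expected error at most $LR\big(\exp(-n/K)+dK2^{-n}\big)$. For fixed problem parameters, accuracy $\gamma$ thus costs $\bO(\log^2(1/\gamma))$ signs. A side result of \cite{RS}, argued informally there, states the faster rate $\tO(\exp(-T))$ for this setting. We do not claim that rate.

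\section{Discussion}

Both one-dimensional proofs bound the error on every run by the $q$-th power of the realized noise, plus a resolution term. Bisection can turn the wrong way only where the gradient is at most a constant times the sampling error. Algorithm \ref{learner} can lose the threshold only when its radius is already small. Neither fact requires the algorithm to know what ``small'' means, which is why both methods adapt.

Lemma \ref{line} uses the answers only through their means and variances. Theorem \ref{main} therefore also holds for unbiased real-valued coordinate gradients of variance at most $\sigma^2$, with $c=1/\sigma$: divide each answer by $\sigma$. The assumption LkSS enters only through the inequality $\Delta\le K\sum_j\Delta_j$, and any other condition that implies this inequality can replace it. We have not tried to optimize the logarithmic factors or the dependence on $d$.

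\end{document}
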